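# Minimax Rates of Weak Convergence in Hilbert Spaces: Averaged Randomized Kaczmarz versus Spectral Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of a linear functional $\langle x',x^0\rangle$ from $m$ independent unit-norm measurements of a vector $x^0$ in an infinite-dimensional Hilbert space. The sampling distribution is unknown. Under source conditions on $x^0$ and $x'$ with indices $s_1\ge-1/2$ and $s_2\ge0$, $s_1+s_2>0$, and a trace capacity condition, we determine the minimax mean squared error up to constants, uniformly over noise levels $0\le\sigma\le1$. It is attained by one pass of the randomized Kaczmarz algorithm, averaged over its starting and stopping times. The step-size depends only on $m,\sigma,s_1$, and can be taken equal to one when $s_2\ge1/2$. Without noise and without a capacity restriction, the optimal exponent is $\min\{2s_1+2s_2,\,2s_1+2,\,2s_2+2,\,3\}$. We then show that, on an open set of indices, all spectral algorithms with bounded filters are polynomially suboptimal in the worst case, however the filter is tuned. For noise variance at most one, $s_2\ge1/2$ and no capacity restriction, the averaged Kaczmarz algorithm has worst-case error $O(1/m)$ if and only if $s_1+s_2\ge1/2$. The best such spectral algorithm does so if and only if $2s_1+s_2\ge1/2$.

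**Keywords:** randomized Kaczmarz algorithm, Hilbert space, weak convergence, minimax rate, spectral algorithm, saturation

## 1 Introduction

Let $H$ be a real, separable, infinite-dimensional Hilbert space. An unknown vector $x^0\in H$ is observed through
$$y_i=\langle\xi_i,x^0\rangle+\epsilon_i,\qquad 1\le i\le m, \tag{1}$$
where the $\xi_i$ are independent unit vectors with an unknown common distribution $\rho$, and $\epsilon_i$ is noise. The randomized Kaczmarz algorithm (RK) with step-size $\eta$ starts from $x_1=0$ and computes
$$x_{k+1}=x_k+\eta\,(y_k-\langle\xi_k,x_k\rangle)\,\xi_k. \tag{2}$$
In a reproducing kernel Hilbert space, (2) is the unregularized online gradient descent learning algorithm.

The exponential rate of Strohmer and Vershynin [18] depends on a condition number and is lost in infinite dimension. Guo, Lin and Zhou [10] showed that polynomial rates remain available for the *weak error* $\mathbb E[\langle x',x_{m+1}-x^0\rangle^2]$. They measured the regularity of $x^0$ and of the measurement vector $x'$ by two indices $s_1$ and $s_2$, relative to the operator $L=\mathbb E[\xi\otimes\xi]$. Their noise-free rate $m^{-2s_1-2s_2}$ stops improving when an index passes $1/4$, and their noisy rates cover only part of the quadrant $s_1,s_2>0$. In [10, Remark 2.11] they ask whether the saturation is intrinsic and whether the whole quadrant can be covered.

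Our first motivation is the question behind these two: how small can *any* algorithm make the weak error? We answer it on the whole quadrant, and also for $-1/2\le s_1\le0$ with $s_1+s_2>0$, for all noise levels up to one. The optimal rate is attained by a modification of (2). Put $n=\lfloor m/4\rfloor$, $w_k=\min\{k/n,1\}$, $x_1=0$, and
$$x_{k+1}=x_k+\eta\,(w_ky_k-\langle\xi_k,x_k\rangle)\,\xi_k,\qquad \bar x=\frac1n\sum_{k=3n+1}^{4n}x_{k+1}. \tag{3}$$
By linearity, $\bar x$ is the mean of the $n^2$ runs of (2) that start at a time $i\le n$ and stop at a time $3n<k\le4n$. We call (3) **RK-DA**, for RK with double averaging. It needs only one pass over the data.

Our second motivation is the comparison with batch methods. Write $\hat L=\frac1m\sum_i\xi_i\otimes\xi_i$. A *spectral algorithm* outputs
$$\hat x_\psi=\psi(\hat L)\,\frac1m\sum_{i=1}^my_i\xi_i,\qquad\text{where }\ \sup_{0\le t\le1}|t\psi(t)|\le\Gamma \tag{4}$$
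for a fixed $\Gamma\ge1$. Examples are ridge regression, gradient descent with early stopping, spectral cut-off, and the minimum norm solution of the sampled equations. For errors in norm at a fixed noise level, suitable filters are minimax optimal under the standard source and capacity conditions [3, 14]. We show that this fails for the weak error. On an open set of indices, RK-DA has a polynomially smaller worst-case error than every algorithm (4).

Section 2 states the results and compares them with the literature. Section 3 analyzes RK-DA, Section 4 proves the minimax lower bound, and Section 5 treats spectral algorithms.

## 2 Main Results and Discussions

We write $(u\otimes v)x=\langle v,x\rangle u$ and $t_+=\max\{t,0\}$. The operator $L=\mathbb E_{\xi\sim\rho}[\xi\otimes\xi]$ is positive semi-definite with trace one. Its powers are taken on $\overline{L(H)}$. Throughout the paper,
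$$s_1\ge-\tfrac12,\quad s_2\ge0,\quad s_1+s_2>0,\quad 0<s_*\le1,\quad 0\le\sigma\le1,\quad m\ge4. \tag{5}$$
The constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $s_1,s_2,s_*$, and on $\Gamma$ where it appears.

**Definition 2.1** (Class $\mathbb M$)**.** *The class $\mathbb M=\mathbb M(s_1,s_2,s_*,\sigma)$ consists of all choices of a Borel probability measure $\rho$ on the unit sphere, vectors $x^0,x'\in\overline{L(H)}$, and a noise law, such that*

*(i) the pairs $(\xi_i,\epsilon_i)$ in (1) are i.i.d., with $\xi_i\sim\rho$, $\mathbb E[\epsilon_i|\xi_i]=0$ and $\mathbb E[\epsilon_i^2|\xi_i]\le\sigma^2$;*

*(ii) $\|L^{-s_1}x^0\|\le1$, $\|L^{-s_2}x'\|\le1$ and $\mathrm{Tr}(L^{s_*})\le4$.*

For $s_*=1$ the capacity condition is void. For $s_1<0$ the norm $\|x^0\|$ is unrestricted, and the upper bounds extend to targets outside $H$ (Corollary 2.4).

Define
$$a_i=\min\{s_i,1\},\qquad a=a_1+a_2,\qquad \theta=2a-s_*(2a-3)_+ .$$
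Let $\nu=\frac{2s_1+2s_2}{2s_1+1}$ if $s_2<1/2$, and $\nu=1$ otherwise. The optimal rate is
$$\Phi(m,\sigma)=\Big(\frac{\sigma^2}{m}\Big)^{\nu}+\frac{\sigma^{1+2s_2}}{m}+m^{-\theta}. \tag{6}$$

**The minimax rate.** Our first two theorems match up to constants, with no logarithmic loss.

**Theorem 2.2.** *Assume (5), and run Algorithm (3) with*
$$\eta=\min\{1,\tau_0/n\},\qquad \tau_0=\max\big\{\sigma^{-1},\,(n/\sigma^2)^{1/(2s_1+1)}\big\}, \tag{7}$$
*where $\tau_0=\infty$ if $\sigma=0$ or $s_1=-1/2$. Then*
$$\sup_{\mathbb M}\mathbb E\big[\langle x',\bar x-x^0\rangle^2\big]\lesssim\Phi(m,\sigma).$$
*If $s_2\ge1/2$, the same bound holds with $\eta=1$.*

**Theorem 2.3.** *Assume (5). Every measurable function $T$ of the sample and of $x'$ satisfies*
$$\sup_{\mathbb M}\mathbb E\big[(T-\langle x',x^0\rangle)^2\big]\gtrsim\Phi(m,\sigma).$$
*This remains true if the noise is restricted to be $N(0,\sigma^2)$ and independent of the measurements.*

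The vector $\bar x$ does not depend on $x'$, $s_2$ or $s_*$. One run is therefore optimal for all classes of functionals at once, even against estimators designed for a given $x'$. Note that (7) gives $\eta=1$ whenever $\sigma=0$ or $s_1\le0$.

Without noise the rate is $m^{-\theta}$, with the following regimes.

| Indices | $\theta$ |
|---|---|
| $s_1,s_2\le1$ and $s_1+s_2\le3/2$ | $2s_1+2s_2$ |
| $s_1\ge1$ and $s_2\le1/2$ | $2+2s_2$ |
| $s_2\ge1$ and $s_1\le1/2$ | $2+2s_1$ |
| $a\ge3/2$ | $3+(1-s_*)(2a-3)$ |

Thus the problem itself saturates, at $m^{-3}$ in general and at $m^{-4+s_*}$ under the capacity condition. The noise-free bounds of [10] never go below $m^{-1}$.

The middle term of (6) gives a further regime. If $s_1>1$ and $s_2<1/2$, it dominates for $m^{-1}\le\sigma\le m^{-1/(2s_1-1)}$.

We briefly describe the proof of Theorem 2.2. Cut the run in the middle. The noise-free error is then the inner product of two independent vectors, obtained by running RK forward from $x^0$ and backward from $x'$. We bound the covariance of each vector both in the operator order and in trace, and combine these bounds by bilinear interpolation. The lower bound hides random signs in rarely observed coordinates that $x^0$ and $x'$ share.

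The first term of (6) is the familiar rate for linear functionals; compare [8, 4]. For $\sigma=1$ and $s_1,s_2>0$ one has $\Phi\asymp m^{-\nu}$. This is faster than the rates in [10, Theorem 2.9], whose exponents are $\frac{4s_1+4s_2}{4s_1+3}$ for $s_2<1/4$ and $\frac{2s_1+2s_2}{2s_1+2s_2+1}$ for $s_2>1/4$.

The results of [10] concern the last iterate, whereas ours concern an average. For the noise-free last iterate, Berthier, Bach and Gaillard [2] obtain fast rates under an almost sure regularity condition on $\xi$, and an $O(1/m)$ bound on the residual without that condition is presented by Dereziński and Dong [6]. Long, Peng and Wu [16] prove a saturation for noise-free errors in norm, for estimators in the span of the measurements. Theorem 2.3 applies to all estimators.

Averaging over stopping times is classical [1, 7, 11], and is studied for RK in [9]. A different modification of the initial phase, by regularization, is studied by Kahalé [12].

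Now let $K$ be a Mercer kernel on a compact metric space with $K(u,u)=1$. Let $L_K$ be its integral operator on $L^2_\mu$, for a probability measure $\mu$. Suppose $y_i=f^0(u_i)+\epsilon_i$, where the pairs $(u_i,\epsilon_i)$ are i.i.d., $u_i\sim\mu$, $\mathbb E[\epsilon_i|u_i]=0$ and $\mathbb E[\epsilon_i^2|u_i]\le\sigma^2$. Let $\bar f$ be the output of (3) with $\xi_i=K(u_i,\cdot)$ and $\eta=1$.

**Corollary 2.4.** *Assume $\mathrm{Tr}(L_K^{s_*})\le4$. Let $f^0=L_K^{r_1}h_1$ and $\varphi=L_K^{r_2}h_2$, with $r_1>0$, $r_2\ge0$ and $\|h_1\|_\mu,\|h_2\|_\mu\le1$. With $a=\min\{r_1,3/2\}+\min\{r_2,1/2\}$,*
$$\mathbb E\Big[\Big(\int(\bar f-f^0)\,\varphi\,d\mu\Big)^2\Big]\lesssim\frac{\sigma^2}m+m^{-2a+s_*(2a-3)_+}.$$
*In particular, the error is $O(1/m)$ whenever $r_1+r_2\ge1/2$.*

**Comparison with spectral algorithms.** The next bound holds for all filters on a single event. It therefore covers every tuning rule, including rules that know $x^0$ and $x'$.

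**Theorem 2.5.** *Assume (5) and $1/2\le s_2\le3/2$. Set*
$$\gamma=2(s_1+s_2)\Big(1-\frac{s_*}{2-s_*}\cdot\frac{2s_2-1}{2s_2+1}\Big).$$
*For every sufficiently large $m$, there is a noise-free member of $\mathbb M$ for which, with probability at least $1/2$,*
$$\inf_\psi\,\langle x',\hat x_\psi-x^0\rangle^2\gtrsim m^{-\gamma}.$$
*The infimum is over all filters satisfying the bound in (4).*

If $1/2<s_2\le1$ and $s_1+s_2\le3/2$, then $\gamma<\theta$ for every $s_*$. For example, take $\sigma=0$ and $(s_1,s_2,s_*)=(0,1,1)$. The worst-case error of RK-DA is of order $m^{-2}$, while that of any algorithm (4) is at least of order $m^{-4/3}$.

At a constant noise level the gap can be determined exactly.

**Theorem 2.6.** *Assume (5), $\sigma=1$, $s_*=1$ and $s_2\ge1/2$. For sufficiently large $m$, RK-DA with $\eta=1$ satisfies*
$$\sup_{\mathbb M}\mathbb E\big[\langle x',\bar x-x^0\rangle^2\big]\asymp m^{-\min\{1,\;2s_1+2s_2\}},$$
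*whereas*
$$\inf_\psi\,\sup_{\mathbb M}\mathbb E\big[\langle x',\hat x_\psi-x^0\rangle^2\big]\asymp m^{-\min\left\{1,\;\frac{4s_1+4s_2}{2s_2+1}\right\}}. \tag{8}$$
*Here the infimum is over all measurable rules that choose a filter as in (4) from the sample and $x'$. Ridge regression attains the rate (8).*

At $(s_1,s_2)=(-1/4,3/4)$, for instance, the two rates are $m^{-1}$ and $m^{-4/5}$. The class $\mathbb M$ bounds the noise variance only from above, and we use this to handle rules that look at the labels. For rules that do not, adding centered noise can only increase the mean squared error, so (8) also holds with standard Gaussian noise.

For the prediction error, Wu et al. [20] show that gradient descent and stochastic gradient descent are incomparable on individual problems. Zhang et al. [21] show an advantage of stochastic gradient descent over filters of finite qualification. Theorems 2.5 and 2.6 separate the worst-case exponents for all bounded filters, whatever their qualification.

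The source of the gap is that $\psi(\hat L)$ is a biased estimator of $\psi(L)$, while a product of independent factors $I-\eta\,\xi_i\otimes\xi_i$ is unbiased for a power of $I-\eta L$. Nonlinearity bias of this kind is well known in semiparametric estimation [17], as is its removal by products over distinct observations [15, 13].

**Remark 2.7.** Algorithm (3) needs the horizon $m$. The distributions in our lower bounds depend on $m$, and we claim no lower bound for a particular fixed kernel. We do not claim that $\gamma$ is sharp outside the setting of Theorem 2.6.

## 3 Error Analysis of the Doubly Averaged Algorithm

In this section $0<\eta\le1$ and $\tau:=\eta n\ge1$. Write $P_j=\xi_j\otimes\xi_j$ and $A_j=I-\eta P_j$. The relation $B\preceq B'$ means that $B'-B$ is positive semi-definite.

As in [10], we use the map $Q(B)=\mathbb E[A_1BA_1]$, here acting on bounded operators. It preserves the order $\preceq$. Since $P_1^2=P_1$,
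$$Q(I)=I-\eta(2-\eta)L,\qquad \mathrm{Tr}\,Q(B)=\mathrm{Tr}\,B-\eta(2-\eta)\mathrm{Tr}(LB), \tag{9}$$
the second identity holding for $B$ of trace class.

Define by spectral calculus
$$F=\min\{1,(\tau L)^{-1}\},\qquad G=\min\{1,4\tau L\}.$$
Because $\|L\|\le1$ and $\mathrm{Tr}(L^{s_*})\le4$,
$$\|L^tF\|\le\tau^{-\min\{t,1\}}\quad(t\ge0),\qquad \mathrm{Tr}\,G\le16\tau^{s_*}. \tag{10}$$

For $z\in H$, let
$$U_j(z)=\frac1n\sum_{i=1}^{\min\{j,n\}}A_{j-1}\cdots A_i\,z,$$
where an empty product is $I$. Equivalently, $U_1=z/n$ and $U_{j+1}=A_jU_j+\mathbf 1_{\{j<n\}}z/n$. Let $C(z)$ be the covariance operator of $U_{2n+1}(z)$.

**Lemma 3.1.** *One has $\mathbb EU_{2n+1}(z)=p(L)z$ for a polynomial with $0\le p(t)\le e^{-\tau t}$ on $[0,1]$. Moreover,*
$$C(z)\preceq\eta\|Fz\|^2\,G, \tag{11}$$
$$\mathrm{Tr}\,C(z)\le2\eta\tau\|L^{1/2}Fz\|^2, \tag{12}$$
$$\eta^2\sum_{j=1}^{4n}\mathbb E\|L^{1/2}U_j(z)\|^2\le8\eta\tau\|L^{1/2}Fz\|^2. \tag{13}$$

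*Proof.* By independence, $h_j:=\mathbb EU_j=p_j(L)z$, where
$$p_j(t)=\frac1n\sum_{i=1}^{\min\{j,n\}}(1-\eta t)^{j-i}\in\big[0,\min\{1,(\tau t)^{-1}\}\big].$$
In particular $\|h_j\|\le\|Fz\|$ and $\|L^{1/2}h_j\|\le\|L^{1/2}Fz\|$. Also $p_{2n+1}(t)\le(1-\eta t)^n\le e^{-\tau t}$.

Let $C_j$ be the covariance of $U_j$, so that $C_1=0$. We have
$$U_{j+1}-h_{j+1}=A_j(U_j-h_j)-\eta(P_j-L)h_j.$$
The two terms are uncorrelated, because $U_j-h_j$ is centered and independent of $\xi_j$. Hence
$$C_{j+1}\preceq Q(C_j)+\eta^2\,\mathbb E[\langle\xi_j,h_j\rangle^2P_j]. \tag{14}$$
The last expectation is at most $\|Fz\|^2L$. Iterating (14) and using the first identity of (9) gives
$$C(z)\preceq\eta^2\|Fz\|^2\sum_{l=0}^{2n-1}Q^l(L)=\frac{\eta}{2-\eta}\|Fz\|^2\big(I-Q^{2n}(I)\big).$$
For $B\succeq0$,
$$Q(B)-(I-\eta L)B(I-\eta L)=\eta^2\,\mathbb E[(P_1-L)B(P_1-L)]\succeq0.$$
So $Q^{2n}(I)\succeq(I-\eta L)^{4n}\succeq I-G$, which proves (11).

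Next take traces in (14), use the second identity of (9), and sum over $j\le k$:
$$\mathrm{Tr}\,C_{k+1}+\eta\sum_{j=1}^k\mathrm{Tr}(LC_j)\le\eta^2\sum_{j=1}^k\|L^{1/2}h_j\|^2\le\eta^2k\|L^{1/2}Fz\|^2.$$
The case $k=2n$ gives (12). The case $k=4n$ gives (13), since $\mathbb E\|L^{1/2}U_j\|^2=\|L^{1/2}h_j\|^2+\mathrm{Tr}(LC_j)$. □

The next lemma produces the exponent $\theta$. It is proved in Appendix A.

**Lemma 3.2.** *Let $\alpha_1,\alpha_2\ge0$ with $\alpha=\alpha_1+\alpha_2\le1/2$. For $z,z'\in\overline{L(H)}$,*
$$\mathrm{Tr}\big(C(z)C(z')\big)\le64\,\eta^2\,\tau^{2\alpha+s_*(1-2\alpha)}\,\|L^{\alpha_1}Fz\|^2\,\|L^{\alpha_2}Fz'\|^2.$$

We can now bound the error for a general step-size.

**Theorem 3.3.** *Assume (5) and $1/n\le\eta\le1$. On $\mathbb M$,*
$$\mathbb E\big[\langle x',\bar x-x^0\rangle^2\big]\lesssim\tau^{-2s_1-2s_2}+\eta\tau^{-2a_1-2s_2}+\eta\tau^{-2s_1-2a_2}+\eta^2\tau^{-\theta}+\frac{\sigma^2}n\tau^{(1-2s_2)_+}. \tag{15}$$

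*Proof.* Since $w_k=\frac1n\sum_{i=1}^n\mathbf 1_{\{i\le k\}}$, linearity gives, for $k\ge n$,
$$x_{k+1}-x^0=-\frac1n\sum_{i=1}^nA_k\cdots A_ix^0+\eta\sum_{j=1}^kw_j\epsilon_j\,A_k\cdots A_{j+1}\xi_j.$$
Define $U'_j$ in the same way as $U_j$, from the reversed sequence $\xi_{4n},\dots,\xi_1$. Explicitly,
$$U'_{4n+1-j}(x')=\frac1n\sum_{k=\max\{j,3n+1\}}^{4n}A_{j+1}\cdots A_k\,x'.$$
Averaging over $k$, we obtain
$$\langle x',\bar x-x^0\rangle=-\big\langle U'_{2n+1}(x'),U_{2n+1}(x^0)\big\rangle+\eta\sum_{j=1}^{4n}w_j\epsilon_j\big\langle\xi_j,U'_{4n+1-j}(x')\big\rangle. \tag{16}$$

Given all the measurements, the $\epsilon_j$ are independent and centered. So the summands on the right of (16) are mutually orthogonal in $L^2$. The vector $U'_{4n+1-j}(x')$ is independent of $\xi_j$. By (13) and (10), the noise sum has second moment at most
$$8\sigma^2\eta\,\tau^{1-\min\{1+2s_2,\,2\}}=\frac{8\sigma^2}{n}\tau^{(1-2s_2)_+}.$$

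The two vectors in the first term of (16) are independent, with means $b_2=p(L)x'$ and $b_1=p(L)x^0$. The second moment of their inner product is
$$\langle b_1,b_2\rangle^2+\langle b_2,C(x^0)b_2\rangle+\langle b_1,C(x')b_1\rangle+\mathrm{Tr}\big(C(x^0)C(x')\big). \tag{17}$$
From $p(t)\le e^{-\tau t}$ and the source conditions,
$$\langle b_1,b_2\rangle^2\lesssim\tau^{-2s_1-2s_2},\qquad\|b_2\|^2\lesssim\tau^{-2s_2},\qquad\langle b_1,Gb_1\rangle\le4\tau\|L^{1/2}b_1\|^2\lesssim\tau^{-2s_1}.$$
We also have $\|C(x^0)\|\le2\eta\tau^{-2a_1}$. This follows from (11) if $s_1\ge0$, and from (12) if $s_1<0$. Finally, $C(x')\preceq\eta\tau^{-2a_2}G$ by (11). These estimates bound the first three terms of (17) by those of (15).

For the fourth term take $\alpha=\min\{1/2,\,2-a\}$, so that $1-2\alpha=(2a-3)_+$. If $s_1\ge0$, split $\alpha=\alpha_1+\alpha_2$ with $0\le\alpha_i\le1-a_i$. If $s_1<0$, then $\alpha=1/2$, and we take $\alpha_1=1/2$ and $\alpha_2=0$. In both cases $0\le\alpha_i+a_i\le1$, so (10) gives
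$$\|L^{\alpha_1}Fx^0\|\le\tau^{-\alpha_1-a_1},\qquad\|L^{\alpha_2}Fx'\|\le\tau^{-\alpha_2-a_2}.$$
By Lemma 3.2, the fourth term is at most $64\eta^2\tau^{-\theta}$. □

*Proof of Theorem 2.2.* If $\eta=1$, the first four terms of (15) are $O(m^{-\theta})$. This proves the last assertion of the theorem, and the case $\sigma=0$.

Let $\sigma>0$ and let $\eta$ be given by (7), so that $\tau=\min\{n,\tau_0\}\ge1$. Put $V=\sigma^2/n$ if $s_2\ge1/2$, and otherwise
$$V=\frac{\sigma^2}n\tau_0^{1-2s_2}=\max\Big\{\frac{\sigma^{1+2s_2}}n,\Big(\frac{\sigma^2}n\Big)^\nu\Big\}.$$
The last term of (15) is at most $V$, and $V\lesssim\Phi(m,\sigma)$. This settles the case $\tau_0\ge n$.

Suppose $\tau=\tau_0<n$, which forces $s_1>0$. Replacing $s_2$ by $\min\{s_2,1/2\}$ enlarges $\mathbb M$ and changes neither $\eta$ nor $V$. It therefore suffices to bound (15) by a multiple of $V$ when $s_2\le1/2$. Then $a_2=s_2$ and $\theta=2a$, so the third and fourth terms are at most the first and second, respectively.

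The first term is at most $V$, because $\tau^{-2s_1-1}\le\sigma^2/n$. If $s_1\le1$, the second term is at most the first. If $s_1>1$, it equals $n^{-1}\tau^{-2}\tau^{1-2s_2}$, which is at most $V$ because $\tau\ge1/\sigma$. □

*Proof of Corollary 2.4.* Let $H$ be the reproducing kernel Hilbert space of $K$. The vector $x'=L_K\varphi$ represents the functional $f\mapsto\int f\varphi\,d\mu$, and satisfies the source condition with $s_2=r_2+1/2$. Each finite truncation of the eigen-expansion of $f^0$ lies in $H$ and satisfies the source condition with $s_1=r_1-1/2$.

Apply Theorem 2.2 to these truncations. They converge to $f^0$ in $L^2_\mu$, and for fixed $m$ the output is linear in the labels with bounded coefficients. So the bound passes to the limit. □

## 4 Minimax Lower Bounds

We treat the three terms of (6) separately. The noise is $N(0,\sigma^2)$ and independent of the measurements. In this section and the next, $e_0,e_1,e_2,g_1,g_2,\dots$ are orthonormal vectors.

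**Lemma 4.1.** *Every estimator has worst-case mean squared error $\gtrsim m^{-\theta}$ on $\mathbb M$.*

*Proof.* Let $p=1/(10m)$. Let $N=1$ if $a\le3/2$, and $N=\lfloor m^{s_*}\rfloor$ otherwise. For $i=1,2$, put
$$\lambda_i=\begin{cases}2Np,&s_i\le1,\\1/5,&s_i>1,\end{cases}\qquad\beta_i=\frac p{4(\lambda_i-p)},\qquad\kappa=-\frac14\min\{\beta_1,\beta_2\}.$$
Then $2Np\le\lambda_i\le1/5$ and $p/(4\lambda_i)\le\beta_i\le1/(4N)$.

*The distributions.* Let $\omega\in\{-1,1\}^N$. For $1\le u\le N$, consider the operator on $\mathrm{span}\{e_1,e_2,g_u\}$ with matrix
$$M_u=\begin{pmatrix}1&\kappa\omega_u&\omega_u/4\\ \kappa\omega_u&1&1/4\\ \omega_u/4&1/4&1\end{pmatrix}.$$
It has trace 3, and $M_u\succeq I/2$ by diagonal dominance. Hence $M_u/3$ is the second moment operator of a distribution $\rho_u$ on three unit eigenvectors of $M_u$. We choose $\rho_u$ to depend on $\omega$ only through $\omega_u$. Set
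$$\rho=3p\sum_{u=1}^N\rho_u+q_0\delta_{e_0}+q_1\delta_{e_1}+q_2\delta_{e_2},$$
where $q_i=\lambda_i-Np(1+\beta_i/4)\ge0$ for $i=1,2$, and $q_0=1-3Np-q_1-q_2\ge3/10$.

On its range, $L\succeq(p/2)I$. By concavity, $\langle L^{s_*}e,e\rangle\le\langle Le,e\rangle^{s_*}$ for unit vectors $e$. Summing over the basis gives $\mathrm{Tr}(L^{s_*})\le3+Np^{s_*}\le4$.

*The vectors.* Let $S=\sum_u\omega_u$ and
$$v_1=e_1+\beta_1\sum_u\omega_ug_u,\qquad v_2=e_2+\beta_2\sum_ug_u.$$
The choice of $q_i$ and the identity $p(1/4+\beta_i)=\lambda_i\beta_i$ give
$$Lv_i=\lambda_iv_i+d_i\,e_{3-i},\qquad d_i=pS(\kappa+\beta_i/4).$$
Here $|d_i|\le p/16$ and $\|v_i\|^2\le17/16$. We claim that
$$\|L^{-s_i}v_i\|\le2\lambda_i^{-s_i}. \tag{18}$$
If $s_i>1$, then $\beta_i=\min\{\beta_1,\beta_2\}$. So $d_i=0$, the vector $v_i$ is an eigenvector, and (18) holds. If $s_i\le1$, note that
$$\|\lambda_i^{-1}Lv_i\|\le\|v_i\|+|d_i|/\lambda_i\le2,\qquad\|\lambda_iL^{-1}v_i\|\le\|v_i\|+2|d_i|/p\le2.$$
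The function $s\mapsto\|(L/\lambda_i)^{-s}v_i\|^2$ is convex and $s_i\in[-1,1]$, so (18) follows.

Thus $x^0=\lambda_1^{s_1}v_1/2$ and $x'=\lambda_2^{s_2}v_2/2$ define a member of $\mathbb M$. The vector $x'$ does not depend on $\omega$, and
$$\langle x',x^0\rangle=\Lambda S,\qquad\Lambda=\tfrac14\lambda_1^{s_1}\lambda_2^{s_2}\beta_1\beta_2\gtrsim p^2(Np)^{a-2}.$$

*The risk.* Draw $\omega$ uniformly. The mixture weights in $\rho$ do not depend on $\omega$. An observation $(\xi,y)$ from component $u$ depends on $\omega$ only through $\omega_u$. An observation from one of the three extra atoms does not depend on $\omega$.

Reveal to the estimator the component of every observation, and the signs of all visited components. The remaining signs are still independent and uniform. Their expected number is $N(1-3p)^m\ge0.7N$. The Bayes risk is at least the expected conditional variance of $\Lambda S$, hence at least
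$$0.7N\Lambda^2\gtrsim p^{2a}N^{2a-3}\asymp m^{-\theta}.\qquad\square$$

*Proof of Theorem 2.3.* By Lemma 4.1 we may assume $\sigma>0$ and consider the first two terms of (6). We use the two-point bound [19, Theorem 2.2]. It states that if two sample laws have Kullback–Leibler divergence at most $D$, and their parameter values differ by $2d$, then every estimator has mean squared error at least $d^2e^{-D}/4$ under one of them.

*The first term.* Let $\lambda=(\sigma^2/m)^{1/(2s_1+1)}$ if $s_2<1/2$, and $\lambda=1$ otherwise. Take
$$\rho=\lambda\delta_{e_1}+(1-\lambda)\delta_{e_0},\qquad x'=\lambda^{s_2}e_1,\qquad x^0=\pm\sigma(m\lambda)^{-1/2}e_1.$$
Both choices belong to $\mathbb M$, and their divergence is 2. Moreover, $d^2=\sigma^2\lambda^{2s_2-1}/m=(\sigma^2/m)^\nu$.

*The second term.* If $\sigma<1/m$, this term is at most $m^{-2-2s_2}\le m^{-\theta}$. So let $\sigma\ge1/m$, $p=\sigma/4$ and $t=\pm(4m\sigma)^{-1/2}$. Give the vectors $(e_1+e_2)/\sqrt2$, $(e_1-e_2)/\sqrt2$ and $e_1$ the probabilities $p(1+t)$, $p(1-t)$ and $1-2p$. Since $|t|\le1/2$, on $\mathrm{span}\{e_1,e_2\}$ we have
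$$L=\begin{pmatrix}1-p&pt\\pt&p\end{pmatrix}\succeq\frac p2I.$$
The top eigenvalue is at least $1/2$. Its eigenvector is $v=e_1\cos\vartheta+e_2\sin\vartheta$, where $\tan2\vartheta=2pt/(1-2p)$ and $|\vartheta|<\pi/4$.

Take $x^0=2^{-|s_1|}v$ and $x'=(p/2)^{s_2}e_2$. Both signs of $t$ give members of $\mathbb M$. Changing the sign of $t$ changes $x^0$ by a multiple of $e_2$ of size $\asymp p|t|$.

For one observation, the measurement contributes $2pt\log\frac{1+t}{1-t}\le8pt^2$ to the divergence. The label contributes $\lesssim p^3t^2/\sigma^2\le pt^2$. The total divergence is therefore $\lesssim mpt^2\le1$, while
$$d^2\asymp p^{2s_2+2}t^2\asymp\sigma^{1+2s_2}/m.\qquad\square$$

## 5 Error Analysis of Spectral Algorithms

The example below has two nearly parallel types of measurement. One type carries an extra component in a direction that is typically never seen again. These components tilt the eigenvectors of $\hat L$, so that every spectral estimate of $\langle x',x^0\rangle$ is at most half the true value.

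*Proof of Theorem 2.5.* Put
$$k=\tfrac19m^{s_*/(2-s_*)},\quad q=k/m,\quad N=\lceil8k^2\rceil,\quad\delta=c_0k^{-1/(2s_2+1)},\quad c=\sqrt{1-\delta^2}.$$
The constant $c_0\in(0,1/2]$ is chosen below and depends only on $\Gamma$. We take $m$, and hence $k$, large.

*The model.* Let $v_\pm=ce_2\pm\delta e_1$. Draw
$$\xi=\begin{cases}(v_++\zeta g_u)/\sqrt2&\text{with probability }2q,\\ v_-&\text{with probability }q,\\ e_0&\text{with probability }1-3q,\end{cases}$$
where $\zeta\in\{-1,1\}$ and $u\in\{1,\dots,N\}$ are independent and uniform. Then $L$ is diagonal, with eigenvalue $2q\delta^2$ at $e_1$, $2qc^2$ at $e_2$, $1-3q$ at $e_0$, and $q/N$ at each $g_u$. Hence
$$\mathrm{Tr}(L^{s_*})\le3+N^{1-s_*}q^{s_*}\le3+9k^{2-s_*}m^{-s_*}\le4.$$
Take
$$x^0=(2q\delta^2)^{s_1}e_1,\qquad x'=c_1q^{s_2}\Big(e_2+\frac{e_1}{8k\delta}\Big).$$
Since $k\delta^{2s_2+1}=c_0^{2s_2+1}$, a small constant $c_1=c_1(c_0,s_2)$ ensures $\|L^{-s_2}x'\|\le1$. For the same reason,
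$$\langle x',x^0\rangle^2\asymp(q\delta^2)^{2s_1+2s_2}\asymp m^{-\gamma}. \tag{19}$$

*The event.* Let $2k_+$ and $k_-$ be the numbers of observations of the first and second types. By Chebyshev's inequality, both $|k_\pm-k|\le3\sqrt k$ except with probability at most $1/6$. Some index $u$ is repeated with probability at most $2k^2/N\le1/4$. We work outside these two events, which leaves probability at least $1/2$. Write $W=k_++k_-$ and $D=k_+-k_-$.

Let $h$ be the normalized sum of the observed vectors $\zeta g_u$, and let $E=\mathrm{span}\{e_1,e_2,h\}$. The observations of the first type have mean $(v_++h/\sqrt{2k_+})/\sqrt2$. Their deviations from this mean are orthogonal to $E$. Therefore $E$ is invariant under $\hat L$, and the restriction of $m\hat L$ to $E$ is
$$J=u_+\otimes u_++u_-\otimes u_-,\qquad u_+=\sqrt{k_+}\,v_++h/\sqrt2,\quad u_-=\sqrt{k_-}\,v_-.$$
With $\tilde h=\sqrt{k_+/2}\,h$, direct calculation gives
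$$Je_1=\delta^2We_1+c\delta De_2+\delta\tilde h,\qquad Je_2=c\delta De_1+c^2We_2+c\tilde h,$$
$$J(ce_1+\delta e_2-4c\delta\tilde h)=0.$$

*An identity for all filters.* Let $B$ be the restriction of $\psi(\hat L)\hat L$ to $E$, and put $B_{ij}=\langle e_i,Be_j\rangle$. There is no noise, so $\hat x_\psi=Bx^0$ and
$$\langle x',\hat x_\psi\rangle=(B_{11}+8k\delta B_{12})\,\langle x',x^0\rangle. \tag{20}$$
The operator $B$ is symmetric, has norm at most $\Gamma$, commutes with $J$, and vanishes on the kernel of $J$. The last property gives
$$B\tilde h=\frac{cBe_1+\delta Be_2}{4c\delta}.$$
Substituting this into $\langle Je_2,Be_1\rangle=\langle Je_1,Be_2\rangle$ yields
$$(1-2\delta^2)WB_{12}=-\frac{c}{4\delta}B_{11}+c\delta D(B_{22}-B_{11})+\frac\delta{4c}B_{22}.$$
Consequently,
$$B_{11}+8k\delta B_{12}=\Big(1-\frac{2ck}{(1-2\delta^2)W}\Big)B_{11}+\frac{8k\delta^2}{(1-2\delta^2)W}\Big(cD(B_{22}-B_{11})+\frac{B_{22}}{4c}\Big).$$

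Both $|W-2k|$ and $|D|$ are at most $6\sqrt k$. So the right side has absolute value at most $C\Gamma(k^{-1/2}+\delta^2\sqrt k)$, for an absolute constant $C$. Since $s_2\le3/2$, we have $\delta^2\sqrt k\le c_0^2$.

Choose $c_0$ with $C\Gamma c_0^2\le1/4$. For large $m$, the factor in (20) is then at most $1/2$ in absolute value, for every $\psi$. The theorem follows from (19). □

*Proof of Theorem 2.6.* Under the assumptions, $\Phi(m,1)\asymp m^{-\min\{1,2s_1+2s_2\}}$. The first assertion therefore follows from Theorems 2.2 and 2.3.

If $2s_1+s_2\ge1/2$, the exponent in (8) is 1, and the lower bound follows from Theorem 2.3. Otherwise $s_2<3/2$, and it follows from Theorem 2.5, where $\gamma=\frac{4s_1+4s_2}{2s_2+1}$.

For the upper bound in (8) we may assume $2s_1+s_2\le1/2$. Otherwise, lower $s_1$ to $\min\{s_1,0\}$ and then lower $s_2$ until equality holds. Thus $s_1\le0$ and $s_1+s_2\le1$. Take
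$$\psi(t)=(t+\lambda)^{-1},\qquad\lambda=m^{-2/(2s_2+1)}\in[1/m,1].$$
It suffices to bound the mean squared error by a multiple of $\lambda^{2s_1+2s_2}+1/m$.

Put $R=(\hat L+\lambda I)^{-1}$, $R_0=(L+\lambda I)^{-1}$ and $\Delta=\hat L-L$. Then
$$\hat x_\psi-x^0=-\lambda Rx^0+\frac1m\sum_i\epsilon_iR\xi_i,\qquad R=R_0-R_0\Delta R_0+R_0\Delta R\Delta R_0. \tag{21}$$
The vectors $z_1=R_0x^0$ and $z_2=R_0x'$ satisfy
$$\|L^{1/2}z_1\|^2\le\lambda^{2s_1-1},\qquad\|L^{1/2}z_2\|^2\le1,\qquad\|z_2\|^2\le\lambda^{2a_2-2}\le m.$$
By (21) and $\|\lambda R\|\le1$,
$$|\lambda\langle x',Rx^0\rangle|\le\lambda^{s_1+s_2}+\lambda|\langle z_2,\Delta z_1\rangle|+\|\Delta z_1\|\,\|\Delta z_2\|.$$

The middle term has second moment at most
$$\frac{\lambda^2}m\|z_2\|^2\|L^{1/2}z_1\|^2\le\frac{\lambda^{2s_1+2a_2-1}}m.$$
This is at most $\lambda^{2s_1+2s_2}$ if $s_2\le1$, and at most $1/m$ if $s_2>1$.

For the last term, let $X_i=(P_1-L)z_i$. These vectors are centered, $\mathbb E\|X_i\|^2\le\|L^{1/2}z_i\|^2$, and $\|X_2\|\le\|z_2\|$. Expanding the two sums of independent vectors gives
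$$\mathbb E\big[\|\Delta z_1\|^2\|\Delta z_2\|^2\big]\le\frac{\mathbb E[\|X_1\|^2\|X_2\|^2]}{m^3}+\frac{3\,\mathbb E\|X_1\|^2\,\mathbb E\|X_2\|^2}{m^2}\le\frac{4\lambda^{2s_1-1}}{m^2}=4\lambda^{2s_1+2s_2}.$$

Finally, $R\hat LR\preceq R$. By (21) and $\mathbb E\Delta=0$, the noise contributes at most
$$\frac1m\mathbb E\langle x',Rx'\rangle\le\frac1m\Big(\langle x',R_0x'\rangle+\frac{\mathbb E\|\Delta z_2\|^2}\lambda\Big)\le\frac1m\Big(1+\frac1{m\lambda}\Big)\le\frac2m.\qquad\square$$

## Appendix

## A An Interpolation Argument

The proof below uses the complex method of multilinear interpolation [5].

*Proof of Lemma 3.2.* Let $Z(z)=U_{2n+1}(z)-\mathbb EU_{2n+1}(z)$, and let $Z'$ be an independent copy of this random linear map. The map $\mathcal B(z,z')=\langle Z(z),Z'(z')\rangle$ is bounded and bilinear, with values in $L^2$ of the probability space. It satisfies
$$\|\mathcal B(z,z')\|_{L^2}^2=\mathrm{Tr}(C(z)C(z')).$$
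Bound one covariance in operator norm and the other in trace. By (10)–(12),
$$\|\mathcal B(z,z')\|_{L^2}\le4\eta\min\big\{\tau^{s_*/2}\|Fz\|\|Fz'\|,\ \tau^{1/2}\|L^{1/2}Fz\|\|Fz'\|,\ \tau^{1/2}\|Fz\|\|L^{1/2}Fz'\|\big\}.$$
The complex bilinear extension of $\mathcal B$ satisfies the same bound with 8 in place of 4.

By continuity, we may assume that $z$ and $z'$ are finite combinations of eigenvectors of $L$ with positive eigenvalues. Then
$$\Psi(u,v)=\mathcal B(L^{\alpha_1-u}z,\,L^{\alpha_2-v}z')$$
is entire on $\mathbb C^2$, and is bounded whenever the real parts of $u$ and $v$ are bounded. By the three lines theorem along each segment,
$$M(u,v)=\sup_{t,t'\in\mathbb R}\|\Psi(u+it,v+it')\|_{L^2}$$
is log-convex on $\mathbb R^2$.

With $M_0=8\eta\|L^{\alpha_1}Fz\|\|L^{\alpha_2}Fz'\|$, we have
$$M(0,0)\le M_0\tau^{s_*/2},\qquad M(\tfrac12,0)\le M_0\tau^{1/2},\qquad M(0,\tfrac12)\le M_0\tau^{1/2}.$$
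The point $(\alpha_1,\alpha_2)$ is the convex combination of these three points with weights $1-2\alpha$, $2\alpha_1$ and $2\alpha_2$. Hence
$$\|\mathcal B(z,z')\|_{L^2}\le M(\alpha_1,\alpha_2)\le M_0\,\tau^{\alpha+s_*(1-2\alpha)/2}.$$
Squaring completes the proof. □
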